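\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Long nonlinear quasi--MDS codes of distance $n-2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A quasi-MDS (QMDS) code with $KQ^e$ words over an alphabet of size $Q$ has length at most
$e-1+Q+(Q-1)/(K-1)$. This bound was stated for linear codes, but it holds for all codes. We ask
whether its last term has the right order when $e=2$, that is, in distance $n-2$. Our main result
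is that it does for alphabets just below a power of two: if $Q=2^m-2^j$ with $0\leq j\leq m-2$ and
$K=Q/2^{j+1}$, then there are QMDS codes of length $Q+2+Q/(2K)$. The construction also determines
the largest size of a $Q$-ary code of length $2^m+2$ and distance $2^m$ within a factor $8$,
whenever $2^{m-1}\leq Q<2^m$. For every fixed integer $K\geq2$ and all large $Q$, we obtain length
at least $(1+4^{-K})Q$. Our codes are nonlinear subcodes of Reed--Solomon codes. In contrast, for
$e=2$, $K>2$ and large $Q$ of fixed characteristic, linear subcodes of linear MDS codes over a
slightly larger alphabet have length at most $Q+2$.
\end{abstract}

\section{Introduction}

Reed--Solomon codes attain the Singleton bound with about as many coordinates as there are symbols
in the alphabet. See \cite{ms}. When the size of a code is not a power of the size of its alphabet,
the Singleton bound must be rounded, and the codes attaining the rounded bound can be longer. They
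are called quasi-MDS, or QMDS \cite{folded}, and also fractional MDS \cite{blp}.

Consider an $\F_q$-linear QMDS code with alphabet $\F_q^r$ and dimension $k=er+r_0$, where
$e\geq1$ and $0<r_0<r$. Put $Q=q^r$ and $K=q^{r_0}$. The code has $KQ^e$ words and distance $n-e$,
and Ball, Lavrauw and Popatia \cite{blp} proved that
\begin{equation}\label{eq:bound}
n\leq e-1+Q+\frac{Q-1}{K-1}.
\end{equation}
Mart\'inez-Pe\~nas and Rodr\'iguez-Ballesteros \cite{source} recovered \eqref{eq:bound} from the
packing bound for partial spreads. For $r_0\nmid r$ they lowered it by an amount that depends only
on $q$, $r_0$ and the residue of $r$ modulo $r_0$. They also pointed out that their reduction is
local, so that one should not expect the resulting bounds to be attained in general. Their
derivation separates two ingredients: a counting argument, which is valid for every code, and
properties of subspaces, which are not.

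Our goal is to find out how much the counting argument loses. More precisely, we ask:
\emph{if linearity is not required, can a QMDS code with $e\geq 2$ be longer than its alphabet size
by an amount of order $Q/K$?} For $e=2$, the bound \eqref{eq:bound} is attained at the two ends of
the range of $K$. For $K=Q$ a power of two, this is done by hyperovals. For $K=2$, it is done by the
binary linear codes in \cite[Th.~24]{blp} and, for odd prime powers $Q$, by the generalized Hadamard
matrices in \cite{jungnickel}. For fixed $K>2$, the longest codes known to us are the linear codes
of Krotov and Kurz \cite{kk} and of Bartoli, Giannoni, Marino and Zhou \cite{bgmz}, and they have
length $(1+o(1))Q$. The nonlinear codes of Jin, Ma and Xing \cite{jmx} come close to the Singleton
bound, but have length $Q$.

Our approach is to start from a Reed--Solomon code of dimension three over a field slightly larger
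than the alphabet, and to keep the words that avoid a set of $x$ symbols. For a random set, the
fraction of words that survive is exponentially small in $x$. We show in Section~4 that, in
characteristic two, a fraction close to $1/(2x)$ avoids an additive subgroup. Two earlier ideas lie
behind this. Subspace subcodes of Reed--Solomon codes \cite{hms} keep the words with all their
symbols \emph{inside} a subgroup, and Denniston's maximal arcs \cite{denniston} are unions of
conics indexed by a subgroup. Before this, in Section~3, we see that the case $e=1$ follows from
known results on designs.

The main contribution is the construction in Theorem~\ref{thm:main} and its consequence for lengths
in Section~5. Let $L_2(Q,K)$ be the greatest length of a $Q$-ary code with at least $KQ^2$ words
and distance $n-2$. If $Q=2^m-2^j$ with $0\leq j\leq m-2$ and $K=Q/2^{j+1}$, then
\[
Q+2+\frac{Q}{2K}\ \leq\ L_2(Q,K)\ \leq\ Q+1+\frac{Q-1}{K-1}.
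\]
See Theorem~\ref{thm:length}. For the parameters $Q=q^r$ and $K=q^{r_0}$ of \cite{source}, with $q$
odd and $r_0$ fixed, we get length at least $Q+Q/(4K)$ for a set of $r$ of positive density
(Corollary~\ref{cor:odd}). For every fixed integer $K\geq 2$ and all large $Q$, we get length at
least $(1+4^{-K})Q$ (Theorem~\ref{thm:all}). Hence an upper bound of the form $(1+o(1))Q$ for
linear QMDS codes with $e=2$ and fixed $K$ could only be proved by using linearity. We do not
settle the linear case, nor the case $e\geq3$. Theorem~\ref{thm:linear} and
Proposition~\ref{prop:e3} explain why our construction does not reach them.

\section{Background and notation}

\subsection{Preliminaries}

A $Q$-ary code of length $n$ is a subset of $\Omega^n$, where $|\Omega|=Q\geq2$, with the Hamming
distance. For $\Omega=\F_q^r$, this is the folded Hamming distance of \cite{folded,source}. As in
those works, an $\F_q$-linear code over $\F_q^r$ of length $n$, dimension $k$ and minimum distance
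$d$ is said to be of type $[n,r,k,d]$. Relabeling the symbols in one coordinate preserves
distances, so any code that uses at most $Q$ symbols in each coordinate will be regarded as
$Q$-ary. We write $A_Q(n,d)$ for the largest size of a $Q$-ary code of length $n$ and minimum
distance at least $d$.

The Singleton bound $|\mathcal C|\leq Q^{n-d+1}$ holds for all codes. This gives the following
extension of the definition in \cite{folded}.

\begin{definition}
A $Q$-ary code $\mathcal C$ of length $n$ and minimum distance $d$ is QMDS if
$d=n-\lceil\log_Q|\mathcal C|\rceil+1$. For an integer $e\geq1$ and a real number $1<K\leq Q$, let
$L_e(Q,K)$ be the greatest length of a $Q$-ary code with at least $KQ^e$ words, any two of which
agree in at most $e$ coordinates.
\end{definition}

By the Singleton bound, a code as in the definition of $L_e(Q,K)$ has at most $Q^{e+1}$ words and
minimum distance exactly $n-e$. Thus it is QMDS. If $KQ^e$ is an integer, we may delete words until
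exactly $KQ^e$ remain.

\subsection{The length bound for arbitrary codes}

The next result is the Plotkin bound \cite{plotkin} applied to a shortened code. We include the
short proof.

\begin{proposition}\label{prop:upper}
The bound \eqref{eq:bound} holds for $n=L_e(Q,K)$. In particular, if $n>Q+1$, then
\[
A_Q(n,n-2)\leq\frac{n-2}{n-1-Q}\,Q^2.
\]
\end{proposition}

\begin{proof}
Some $M\geq KQ$ words share their first $e-1$ symbols. Any two of them agree in at most one of the
other $n-e+1$ coordinates. By the Cauchy--Schwarz inequality, in each coordinate at least $M^2/Q-M$
ordered pairs of distinct words agree. Hence $(n-e+1)(M^2/Q-M)\leq M(M-1)$, and so
\[
n-e+1\leq Q+\frac{Q(Q-1)}{M-Q}\leq Q+\frac{Q-1}{K-1}.
\]
The second claim is trivial if $A_Q(n,n-2)\leq Q^2$. Otherwise, take $e=2$ and
$K=A_Q(n,n-2)/Q^2$, and solve for $K$.
\end{proof}

\subsection{Reed--Solomon codes over a larger alphabet}

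Let $N$ be a prime power. To a polynomial $v(t)=at^2+bt+c$ over $\F_N$ we associate its $N$ values
on $\F_N$. We may append the coordinate $a$ and, if $N$ is even, also the coordinate $b$. A nonzero
$v$ gives at most two zero coordinates. Indeed, it has at most two roots, at most one if $a=0$, and
none if $a=b=0$; and for even $N$, it has exactly one root if $a\neq0=b$. We thus obtain the usual
MDS codes with $N^3$ words and distance $n-2$, of lengths $N$, $N+1$ and, for even $N$, $N+2$.

\begin{remark}\label{rem:random}
The standard way to reduce the alphabet to $Q=N-x$ symbols is to forbid $x$ random symbols in each
coordinate. The expected number of remaining words is $N^3(Q/N)^n\leq N^3\exp(-x)$. For $N\leq 2Q$,
this exceeds $Q^2$ only if $x=O(\log Q)$.
\end{remark}

\section{Resolvable designs: the case $e=1$}

A resolvable $K$-GDD of type $g^u$ is a set of $gu$ points, split into $u$ groups of size $g$,
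together with blocks of size $K$ that satisfy three conditions. Two points in the same group lie in
no block, two points in different groups lie in exactly one block, and the blocks can be split into
parallel classes, each of which partitions the points. There are then $g(u-1)/(K-1)$ classes.

\begin{theorem}[Chan--Dukes--Lamken--Ling \cite{cdll}]\label{thm:gdd}
Fix integers $K\geq2$ and $g\geq1$. A resolvable $K$-GDD of type $g^u$ exists for all sufficiently
large $u$ such that $K\mid gu$ and $K-1\mid g(u-1)$.
\end{theorem}

\begin{corollary}\label{cor:e1}
Fix $q$ and $r_0$. For all sufficiently large $r$,
\[
L_1(q^r,q^{r_0})=\left\lfloor\frac{q^{r+r_0}-1}{q^{r_0}-1}\right\rfloor.
\]
\end{corollary}

\begin{proof}
Let $\rho$ be the residue of $r$ modulo $r_0$, and apply Theorem~\ref{thm:gdd} with $K=q^{r_0}$,
$g=q^\rho$ and $u=q^{r+r_0-\rho}$. Each class has $q^r$ blocks. Assign to each point the word that
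lists its block in each class. Two such words agree in at most one coordinate, and their length is
$(q^{r+r_0}-q^\rho)/(q^{r_0}-1)$. This is the integer part of \eqref{eq:bound}.
\end{proof}

Thus, for $e=1$ and large $r$, the counting argument loses nothing, and the improvements in
\cite[Th.~7--9]{source} are due entirely to linearity.

\section{Complements of subgroups: the case $e=2$}

Throughout this section, $N=2^m$ with $m\geq2$, and $\Tr:\F_N\to\F_2$ is the trace. For an additive
subgroup $B_0\subseteq\F_N$, we put
\[
B_0^\perp=\{\alpha\in\F_N:\Tr(\alpha y)=0\text{ for all }y\in B_0\},
\]
which has $N/|B_0|$ elements.

\subsection{A construction from quadratic polynomials that avoid a set}

We first determine exactly which polynomials avoid a given set of symbols.

\begin{lemma}\label{lem:avoid}
Let $B\subseteq\F_N$ be nonempty, let $\beta+B_0$ be its affine hull over $\F_2$, and put
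$x=|B_0|$. A nonconstant polynomial $v(t)=at^2+bt+c$ takes no value in $B$ if, and only if,
$ab\neq0$ and the element $\alpha=a/b^2$ satisfies
\[
\alpha\in B_0^\perp\qquad\text{and}\qquad\Tr\big(\alpha(c+\beta)\big)=1.
\]
The number of such polynomials is $\frac{N-x}{x}\binom N2$.
\end{lemma}

\begin{proof}
If exactly one of $a$ and $b$ is zero, then $v$ permutes $\F_N$, so it takes a value in $B$. Assume
that $ab\neq0$ and put $u=\alpha bt$. Then
\[
\alpha v(t)=u^2+u+\alpha c.
\]
The image of $u\mapsto u^2+u$ is the kernel of the trace. Hence the set of values of $v$ is the
affine hyperplane $\{y:\Tr(\alpha y)=\Tr(\alpha c)\}$. It is disjoint from $B$ exactly when $B$ lies
in the complementary affine hyperplane, that is, exactly when $\beta+B_0$ does. This gives the two
conditions.

To count the polynomials, choose $\alpha\in B_0^\perp\setminus\{0\}$ in $N/x-1$ ways, $b\neq0$ in
$N-1$ ways, and $c$ in $N/2$ ways. Then $a=\alpha b^2$ is determined.
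\end{proof}

\begin{theorem}\label{thm:main}
Let $N=2^m$ and $x=2^j$ with $0\leq j<m$, and let $N-x\leq Q<N$. Then
\begin{enumerate}
\item $\displaystyle A_Q(N,N-2)\geq\frac{N-x}{x}\binom N2$,
\item $\displaystyle A_Q(N+2,N)\geq\frac{N-x}{2x}\cdot\frac{N}{N-1}\,Q^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B$ be an additive subgroup of $\F_N$ of order $x$, and let $\mathcal P$ be the set of
nonconstant polynomials of degree at most two that take no value in $B$. Their values form a subcode
of the Reed--Solomon code of length $N$, with symbols in $\F_N\setminus B$. Since
$|\F_N\setminus B|\leq Q$, Item~1 follows from Lemma~\ref{lem:avoid}.

For Item~2, append the coordinates $a$ and $b$. Both are nonzero for every polynomial in
$\mathcal P$, by Lemma~\ref{lem:avoid}. Choose two subsets $S,T\subseteq\F_N\setminus\{0\}$ of size
$Q$, uniformly and independently, and keep the polynomials with $a\in S$ and $b\in T$. Each one is
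kept with probability $Q^2/(N-1)^2$. Hence, for some $S$ and $T$, we obtain a $Q$-ary code of length
$N+2$ and distance at least $N$ whose size is at least
\[
\frac{N-x}{x}\cdot\frac{N(N-1)}{2}\cdot\frac{Q^2}{(N-1)^2}. \qedhere
\]
\end{proof}

\begin{remark}
Fix $\alpha\neq 0$. The polynomials $v$ with $\Tr(\alpha v(t))=0$ for all $t$ give an $\F_2$-linear
QMDS code of type $[N,m-1,2m-1,N-2]$, with the parameters of \cite[Th.~24]{blp}. The polynomials
with $\Tr(\alpha v(t))=1$ for all $t$ form a coset of it, which uses half of the symbols. Apart from
the constant words, $\mathcal P$ is the union of these cosets over
$\alpha\in B^\perp\setminus\{0\}$. The point is that these $N/x-1$ halves of $\F_N$ still leave $x$
symbols unused. As many independent halves would leave only a fraction $2^{1-N/x}$ of the symbols.
\end{remark}

\subsection{First consequences for the size of codes}

Together with Proposition~\ref{prop:upper}, Theorem~\ref{thm:main} gives the order of magnitude of
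$A_Q(N+2,N)$ for every alphabet size between $N/2$ and $N$.

\begin{corollary}\label{cor:size}
Let $N=2^m$ and $N/2\leq Q<N$, and put $U=NQ^2/(N-Q+1)$. Then
\[
\frac U8<A_Q(N+2,N)\leq U.
\]
If $N-Q$ is a power of two, then $A_Q(N+2,N)>\frac{Q}{2N}\,U$. If $Q=N-1$, then $A_Q(N+2,N)=U$.
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Put $y=N-Q$, and let $x$ be the least power of two
with $x\geq y$. Then $x<2y$ and $x\leq N/2$. By Item~2 of Theorem~\ref{thm:main},
\[
\frac{A_Q(N+2,N)}{U}\geq\frac{(N-x)(y+1)}{2x(N-1)}.
\]
The right-hand side is always greater than $1/8$. It is greater than $Q/(2N)$ if $x=y$, and it
equals $1$ if $x=y=1$.
\end{proof}

\begin{remark}
For $Q=N-1$, the code is simply the set of words of full weight in the hyperoval code, and we claim
no novelty for that case. The gain over Remark~\ref{rem:random} appears as $x$ grows. The following
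table gives the bounds on $A_Q(258,256)/Q^2$, rounded to one decimal place.
\[
\begin{array}{c|c|c|c|c}
Q & x & \text{Remark \ref{rem:random}} & \text{Theorem \ref{thm:main}} &
\text{Proposition \ref{prop:upper}}\\
\hline
255 & 1 & 94.0 & 128.0 & 128.0\\
254 & 2 & 34.4 & 63.7 & 85.3\\
252 & 4 & 4.5 & 31.6 & 51.2\\
248 & 8 & 0.1 & 15.6 & 28.4\\
240 & 16 & 0.0 & 7.5 & 15.1\\
224 & 32 & 0.0 & 3.5 & 7.8
\end{array}
\]
When $N-Q$ is a power of two and $N-Q=o(N)$, the two bounds differ by a factor of at most $2+o(1)$.
We do not know whether this factor can be removed. By Lemma~\ref{lem:avoid}, no other set $B$ of $x$
symbols is avoided by more polynomials than a subgroup is.
\end{remark}

\section{Lower bounds on lengths of QMDS codes}

We now fix the size of the code and return to the length problem.

\subsection{A particular bound using powers of two}

\begin{theorem}\label{thm:length}
Let $Q=2^m-2^j$ with $0\leq j\leq m-2$, and let $K=Q/2^{j+1}$. Then
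\[
Q+2+\frac{Q}{2K}\leq L_2(Q,K)\leq Q+1+\frac{Q-1}{K-1}.
\]
\end{theorem}

\begin{proof}
Note that $3/2\leq K\leq Q$. Put $N=2^m$ and $x=2^j=Q/(2K)$. Item~2 of Theorem~\ref{thm:main} gives
a code of length $N+2=Q+2+x$ with at least $Q^3/(2x)=KQ^2$ words. The upper bound is
Proposition~\ref{prop:upper}.
\end{proof}

At the cost of another factor of two, we may prescribe $K$ and let $Q$ range over intervals.

\begin{proposition}\label{prop:window}
Let $K\geq2$ and $Q\geq4K$ be integers, and let $\ell$ be the least integer with $2^\ell>2K$. If
some power of two $N$ satisfies
\begin{equation}\label{eq:window}
1+\frac1{4K}\leq\frac NQ\leq1+\frac1{2^\ell-1},
\end{equation}
then $L_2(Q,K)\geq Q+Q/(4K)$.
\end{proposition}

\begin{proof}
We have $2^\ell\leq4K<N$, so $x=N/2^\ell$ is a power of two. The second inequality in
\eqref{eq:window} says that $N-x\leq Q$. Item~1 of Theorem~\ref{thm:main} gives a code of length
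$N\geq Q+Q/(4K)$ whose size is at least
\[
(2^\ell-1)\binom N2\geq KN(N-1)\geq KQ^2. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:odd}
Fix an odd prime power $q$ and an integer $r_0\geq1$. For a set of integers $r$ of positive density,
there is a QMDS code over $\F_q^r$, not necessarily linear, with $q^{2r+r_0}$ words and length
\[
n\geq q^r+\tfrac14\,q^{r-r_0}.
\]
\end{corollary}

\begin{proof}
Put $K=q^{r_0}$ and $Q=q^r$, and let $N$ be the least power of two above $Q$. Since
$2^\ell-1<4K$, the interval in \eqref{eq:window} has positive length, and it lies in $(1,2)$. Since
$\log_2q$ is irrational, the numbers $\log_2(N/Q)$ are equidistributed in $(0,1)$ as $r$ varies.
Hence \eqref{eq:window} holds for a set of $r$ of positive density, and
Proposition~\ref{prop:window} applies as soon as $Q\geq4K$.
\end{proof}

\subsection{A general bound using quadratic residues}

Over a prime field, the values of a quadratic polynomial again fill about half of the field. A
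single family $(at+b)^2$ gives the classical semibiplanes obtained from an involution of a plane
\cite{hughes}. We take the union of several translates of this family. The halves now behave
independently, so the bound is weaker, but it applies to every large alphabet.

\begin{theorem}\label{thm:all}
Fix an integer $K\geq2$. For all sufficiently large $Q$,
\[
L_2(Q,K)\geq\big(1+4^{-K}\big)Q.
\]
\end{theorem}

\begin{proof}
Let $P$ be the least prime with $P\geq(1+4^{-K})Q$. By the prime number theorem,
$P=(1+4^{-K}+o(1))Q$. For a set $Z\subseteq\F_P$ of size $2K$, consider the polynomials
\[
z+a(t-t_0)^2,\qquad z\in Z,\quad t_0\in\F_P,\quad a\text{ a nonzero square}.
\]
They are distinct, so their values on $\F_P$ form a code of length $P$ and distance at least $P-2$
with $KP(P-1)\geq KQ^2$ words.

A symbol $y$ does not occur in this code if $y-z$ is a nonsquare for every $z\in Z$. For a fixed $y$
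and a uniformly random $Z$, this has probability
\[
\binom{(P-1)/2}{2K}\Big/\binom{P}{2K}=4^{-K}-o(1).
\]
Hence, for some $Z$, the number of symbols that occur is at most
\[
\big(1-4^{-K}+o(1)\big)P=\big(1-16^{-K}+o(1)\big)Q.
\]
This is at most $Q$ when $Q$ is large.
\end{proof}

\begin{remark}
The improved linear bounds of \cite{source} can fail for nonlinear codes also when $e=2$. Take
\[
q=5,\qquad r=3,\qquad r_0=2,\qquad k=8.
\]
By \cite[Th.~8]{source}, a linear QMDS code with these parameters has length at most $127$.

Now work over $\F_{127}$, with quadratic character $\chi$. The polynomial $a(t-t_0)^2-u$ with
$a\neq0$ avoids $\{0,1\}$ exactly when $\chi(u)=\chi(u+1)=-\chi(a)$. Since
$\sum_u\chi(u(u+1))=-1$, there are $62$ elements $u$ with $\chi(u)=\chi(u+1)$. The map
$u\mapsto-1-u$ exchanges the two possible signs, so each sign occurs $31$ times. Appending the
coordinate $a\notin\{0,1\}$, we obtain a QMDS code of length $128$ over $125$ symbols, with
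$125\cdot127\cdot31>5^8$ words.
\end{remark}

\subsection{Limits of the construction}

All codes in Theorems~\ref{thm:main} and \ref{thm:all} lie in an MDS code over a slightly larger
alphabet. We first show that long linear codes do not arise in this way when $K>2$. We need the
following extension of the cap set bound of Ellenberg and Gijswijt \cite{eg}.

\begin{theorem}[Blasiak et al.\ {\cite[Th.~A]{bcc}}]\label{thm:tricolored}
For each prime $p$ there is $0<\gamma<1$ with the following property. Let $Y$ be a finite vector
space over $\F_p$, and let $a_i,b_i,c_i\in Y$, for $1\leq i\leq n$, be such that $a_i+b_j+c_l=0$ if,
and only if, $i=j=l$. Then $n\leq3|Y|^{1-\gamma}$.
\end{theorem}

\begin{theorem}\label{thm:linear}
For each prime $p$ there are $\varepsilon>0$ and $Q_0$ with the following property. Let $q$ be a
power of $p$, and assume that $q^r\geq Q_0$, $0<r_0<r$, $q^{r_0}>2$ and $0\leq w\leq\varepsilon r$.
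Let $\mathcal D$ be an $\F_q$-linear MDS code of type $[n,r+w,3(r+w),n-2]$. If $\mathcal D$ has an
$\F_q$-linear subcode $\mathcal C$ of dimension $2r+r_0$ that uses at most $q^r$ symbols in each
coordinate, then
\[
n\leq q^r+2.
\]
\end{theorem}

\begin{proof}
Put $Q=q^r$. If $w=0$, apply Proposition~\ref{prop:upper} to $\mathcal D$ with $K=Q$. Assume that
$w\geq1$. Let $Y$ be the space of linear forms on $\mathcal D$ that vanish on $\mathcal C$, so that
\[
\dim Y=3(r+w)-(2r+r_0)=r+3w-r_0.
\]
Let $Y_i\subseteq Y$ consist of the forms that depend only on the $i$-th coordinate. The symbols of
$\mathcal C$ in that coordinate form a subspace of codimension at least $w$, so $\dim Y_i\geq w$.
Since $\mathcal D$ is MDS, it projects bijectively onto any three coordinates. Hence the sum of any
three distinct spaces $Y_i$ is direct.

Suppose first that $q^w=2$. Then $q=2$, $w=1$ and $r_0\geq2$. Choose a nonzero $y_i\in Y_i$ for each
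$i$. The $2n$ vectors $y_i$ and $y_i+y_1$ are distinct, so $2n\leq2^{r+3-r_0}$ and $n\leq Q$.

Suppose now that $q^w\geq3$. Then each $Y_i$ contains nonzero vectors $a_i,b_i,c_i$ with
$a_i+b_i+c_i=0$. If $i,j,l$ are not all equal, then one of these indices occurs only once. Since the
sum of the corresponding spaces is direct, $a_i+b_j+c_l\neq0$. Thus Theorem~\ref{thm:tricolored}
applies. With $\varepsilon=\gamma/3$ we have $|Y|\leq Q^{1+\gamma}$, and therefore
$n\leq3Q^{1-\gamma^2}$. This is at most $Q$ if $Q_0$ is large enough.
\end{proof}

Finally, for $e\geq3$, subcodes of MDS codes over a comparable alphabet gain at most a term of order
$\sqrt{Q/K}$, whether they are linear or not.

\begin{proposition}\label{prop:e3}
Let $e\geq3$, $1<K\leq Q$ and $Q\leq N\leq2Q$. Let $\mathcal D$ be an $N$-ary code with $N^{e+1}$
words, length $n$ and distance $n-e$. If $\mathcal D$ has a subcode with at least $KQ^e$ words that
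uses at most $Q$ symbols in each coordinate, then
\[
n\leq Q+e+\sqrt{2^{e+5}Q/K}.
\]
\end{proposition}

\begin{proof}
Put $x=N-Q$. Proposition~\ref{prop:upper}, applied to $\mathcal D$, gives $n\leq N+e=Q+e+x$. Hence
we may assume that $x\geq2$ and $n\geq Q$. In each coordinate, choose $x$ symbols that the subcode
does not use. Let $h$ be the number of coordinates in which a uniformly random word of $\mathcal D$
has a chosen symbol. Its mean is $\mu=nx/N\geq x/2\geq1$.

Any four coordinates of $\mathcal D$ are uniform and independent. Thus $h$ has the same first four
moments as a binomial variable, and $\mathbb E(h-\mu)^4\leq3\mu^2+\mu\leq4\mu^2$. It follows that
$h=0$ with probability at most $4/\mu^2\leq16/x^2$. Every word of the subcode has $h=0$, so
\[
KQ^e\leq\frac{16(2Q)^{e+1}}{x^2},
\]
which gives $x^2\leq2^{e+5}Q/K$.
\end{proof}

\end{document}
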